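# PRIMAL RECOVERY FROM THE EPSILON DUAL MAP IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

The dual map of a vector optimization problem is set valued, and a computation usually delivers only one element of each value. This paper determines how good a feasible point can be assembled from such elements. We consider convex problems on compact sets under the Slater condition, and measure gains from an upper bound of the objective. The best approximation factor that can be guaranteed is one plus the supremum of the Minkowski asymmetries of the bases of the ordering cone. The lower bound already holds for affine data, one constraint and exact, properly minimal elements.

## CONTENTS

1. Introduction
2. Epsilon Responses
3. Asymmetry of the Ordering Cone
4. Recovery from the Dual Map
5. Number of Evaluations
6. Absolute Errors
7. Conclusion
8. References

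## 1. INTRODUCTION

I. Vályi [1] extended the duality theory of T. Tanino and Y. Sawaragi [2] to $\varepsilon$-solutions, so that it could be used when exact solutions are not available. His dual map assigns to a positive operator $R$ the set $D_\varepsilon(R)$ of $\varepsilon$-minimal values of the Lagrangian $f+Rg$. His strong duality theorem rests on the fact that the value of a proper $\varepsilon$-solution occurs somewhere in one of these sets. Further saddle point and duality theorems for approximate solutions are due to J. Dutta and V. Vetrivel [3] and to C. Gutiérrez, L. Huerga, V. Novo and C. Tammer [4].

In the scalar case more is true. If one $\varepsilon$-minimizer of the Lagrangian is picked for each multiplier, in any way, then feasible convex combinations of the picked points solve the problem with an error arbitrarily close to $\varepsilon$. This underlies the decomposition method of G. B. Dantzig and P. Wolfe [5] and the averaging schemes of T. Larsson, M. Patriksson and A.-B. Strömberg [6]. We ask how far the results of [1] can be strengthened in this direction. The question arises whenever the prices $R$ are set by one party and the compromise among the objectives is chosen by another.

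Consider a problem with continuous convex data on a compact convex set, satisfying the Slater condition. Let $f\le b$, and call $v=b-f$ the gain. We show that for every interior point $\eta$ of the ordering cone $C$, some convex combination $\bar x$ of the picked points is an

$$\big(\varepsilon+(\mu-1)\,v(\bar x)+\eta\big)\text{-solution}.$$

Here $\mu-1$ is the supremum of the Minkowski asymmetries of the bases of $C$. For no cone can $\mu$ be replaced by a smaller number $\alpha\ge1$. The factor $\mu$ equals

- the dimension $d$ for a polyhedral cone,
- $n$ for the cone of positive semidefinite $n\times n$ matrices,
- $2$ for a Lorentz cone of any dimension $d\geq 2$.

Thus the scalar principle fails for every ordering cone of dimension at least two.

We also find the exact factor when the trade-offs of the picking party are restricted. For $d$ objectives with the usual order, and weights whose ratios are at most $\kappa$, it is $d\kappa/(d+\kappa-1)$. For the three families of cones above, the factor $\mu$ can be approached with polynomially many evaluations, given bounds on the data and a Slater margin. Finally, for the usual order and objectives with values in $[0,1]$, the worst absolute loss over all dimensions is $1/2$.

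We know of no earlier bounds for this recovery problem with several objectives. Factors depending on the number of objectives occur in the work of C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten [7] on weighted sums. There, however, the algorithm chooses the weights and the loss comes from nonconvexity.

Several of our tools have known sources. Proposition 3.2 extends a property of the bargaining point of J. F. Nash [8], and of the minimizers of the barriers of Yu. Nesterov and A. Nemirovskii [9]. We replace minimization by a fixed point argument, and this gives the exact constant for every cone. Section 5 uses cutting plane certificates as in A. Nemirovski, S. Onn and U. G. Rothblum [10], and a Frank–Wolfe step of the kind studied by R. Zhao and R. M. Freund [11]. The use of sets of size about $\sqrt d$ in Section 6 follows an idea from the work of D. Bertsimas and V. Goyal [12] on affine policies.

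## 2. EPSILON RESPONSES

The spaces $X,Y,Z$ are real and finite dimensional, with $d=\dim Y\ge1$ and $m=\dim Z\ge1$. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, with nonempty interior. We write $y\le y'$ for $y'-y\in C$ and $y<y'$ for $y'-y\in\operatorname{int}C$, and similarly in $Z$. The dual cones are $C^+$ and $K^+$, and $L^+(Z,Y)$ is the cone of positive operators. For $q\in C$ and $\lambda\in K^+$, the positive operator $u\mapsto\langle\lambda,u\rangle q$ is denoted by $q\otimes\lambda$.

**Definition 2.1.**

A *problem* consists of a compact convex set $\Delta\subset X$, continuous maps $f:\Delta\to Y$ and $g:\Delta\to Z$, and a vector $b\in Y$, such that

(i) $f$ and $g$ satisfy Jensen's inequality with respect to $C$ and $K$,

(ii) $g(x_1)<0$ for some $x_1\in\Delta$,

(iii) $f(x)\le b$ for all $x\in\Delta$.

The feasible set is $F=\{x\in\Delta:g(x)\le0\}$. For $\varepsilon\in C$, a point $\bar x\in F$ is an *$\varepsilon$-solution* if no $x\in F$ satisfies both $f(x)\le f(\bar x)-\varepsilon$ and $f(x)\ne f(\bar x)-\varepsilon$. It is a *weak $\varepsilon$-solution* if no $x\in F$ satisfies $f(x)<f(\bar x)-\varepsilon$.

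A vector $b$ as in (iii) always exists, by compactness. Along with the Lagrangian $\Phi(x,R)=f(x)+Rg(x)$ we use

$$v(x)=b-f(x)\in C,\qquad \Psi(x,R)=b-\Phi(x,R)=v(x)-Rg(x).$$

Fix a closed convex cone $W\subset C^+$ of admissible weights, such that $W^\circ=W\cap\operatorname{int}C^+$ is nonempty. Then $W+W^\circ\subset W^\circ$, so $W^\circ$ is dense in $W$. We write $y\preceq y'$ if $\langle w,y\rangle\le\langle w,y'\rangle$ for all $w\in W$. This is implied by $y\le y'$. In the main case $W=C^+$ the two relations coincide.

**Definition 2.2.**

A map $s:L^+(Z,Y)\to\Delta$ is an *$\varepsilon$-response map* if for each $R$ there is a nonzero $w\in W$ with

$$\langle w,\Phi(s(R),R)-\varepsilon\rangle\le\langle w,\Phi(x,R)\rangle\qquad\forall x\in\Delta. \tag{1}$$

It is *exact* if $\varepsilon=0$, and *proper* if $w$ can always be taken in $W^\circ$. A point is *recovered* from $s$ if it is feasible and is a convex combination of finitely many responses $s(R)$.

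For $W=C^+$, the separation theorem shows that (1) is equivalent to the weak $\varepsilon$-minimality of $\Phi(s(R),R)$ in the convex set $\Phi(\Delta,R)+C$. In particular, every choice with $\Phi(s(R),R)\in D_\varepsilon(R)$ is covered.

We call $(v(s(R)),g(s(R)))$ the *outcome* at $R$. Suppose that $(y,u)$ is a convex combination of outcomes and $u\le0$. By (i), the same combination $\bar x$ of the responses is recovered and satisfies $v(\bar x)\ge y$.

Part (a) of the next statement is a form of the weak duality theorem of [1].

**Proposition 2.1.**

Let $s$ be an $\varepsilon$-response map.

(a) If $\Psi(s(R),R)\preceq y$ for some $R$, then no $x\in F$ satisfies $v(x)>y+\varepsilon$.

(b) Let $e\in\operatorname{int}C$ satisfy $\varepsilon\le e$ and $v\le e$ on $\Delta$. Then, for $\lambda\in K^+$ and $t>0$,

$$\langle\lambda,g(s(te\otimes\lambda))\rangle\le\langle\lambda,g(x_1)\rangle+2/t.$$

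**Proof.**

Take $w$ from (1). It is positive on $\operatorname{int}C$. For $x\in F$ we have $v(x)\le\Psi(x,R)$, hence $\langle w,v(x)\rangle\le\langle w,y+\varepsilon\rangle$. This gives (a). For (b), put $x=x_1$ in (1), use $v(x_1)\ge0$ and $v(s(R))+\varepsilon\le2e$, and divide by $t\langle w,e\rangle$. ∎

We shall use Kakutani's fixed point theorem, the minimax theorem and the following known facts.

**(F1)** *Scalar duality* [13, Section 8.3]. Let $H\subset Y\times Z$ be bounded and convex, and contain a pair $(y,u)$ with $u<0$. For each linear functional $w$ on $Y$ there is a $\lambda\in K^+$ such that

$$\langle w,y\rangle-\langle\lambda,u\rangle\le\sup\{\langle w,y'\rangle:(y',u')\in H,\ u'\le0\}\qquad\forall(y,u)\in H.$$

**(F2)** *Asymmetry* [14]. The Minkowski asymmetry $a(B)$ of a compact convex set $B$ is the least $a\ge0$ such that $c-B\subset a(B-c)$ for some $c\in B$. We have $a(B)\le\dim B$. If $\dim B\ge1$, then $a(B)\ge1$, with equality exactly when $B$ is centrally symmetric.

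**(F3)** *Barriers* [9, Chapter 2]. A $\nu$-barrier for $C$ is a self-concordant barrier $\beta$ on $\operatorname{int}C$ with $\beta(tq)=\beta(q)-\nu\ln t$. Put $w=-\beta'(q)$ and $\|h\|_q=\beta''(q)[h,h]^{1/2}$. Then

- $\langle w,q\rangle=\nu$, and $\|y\|_q\le\langle w,y\rangle$ for $y\in C$;
- $q-h\in C$ if $\|h\|_q\le1$;
- $\beta(q+h)\le\beta(q)-\langle w,h\rangle+\|h\|_q^2$ if $\|h\|_q\le1/2$.

In particular $w\in C^+$, the function $\beta$ is decreasing in the order, and

$$y\le\langle w,y\rangle q\qquad\forall y\in C. \tag{2}$$

**(F4)** *Centroids* [15]. A half-space whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume.

## 3. ASYMMETRY OF THE ORDERING CONE

For $w\in\operatorname{int}C^+$, let $B_w=\{y\in C:\langle w,y\rangle=1\}$ be the corresponding base of $C$.

**Definition 3.1.**

A pair $(p,w)\in C\times W$ is *dominating* if $y\preceq\langle w,y\rangle p$ for all $y\in C$, that is, if

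$$\langle w',y\rangle\le\langle w',p\rangle\langle w,y\rangle\qquad\forall y\in C,\ w'\in W. \tag{3}$$

We put

$$\mu=\mu(C,W)=\sup_{w\in W^\circ}\ \min_p\{\langle w,p\rangle:(p,w)\text{ is dominating}\},$$

$$\mu^*=\sup_{p\in\operatorname{int}C}\ \min_w\{\langle w,p\rangle:(p,w)\text{ is dominating}\},$$

and $\mu(C)=\mu(C,C^+)$.

The set of dominating pairs is closed, and it is convex in each variable separately. If $p\in\operatorname{int}C$ and $w\in W^\circ$, then $(tp,w)$ and $(p,tw)$ are dominating for large $t$, because $B_w$ is compact. The sublevel sets in both minimizations are compact, so the minima exist. They do not change when the fixed variable is multiplied by a positive number.

**Proposition 3.1.**

We have

$$\mu(C)=1+\sup\{a(B_w):w\in\operatorname{int}C^+\},\qquad 1\le\mu(C,W)\le\mu(C)\le d.$$

**Proof.**

For $w\in W^\circ$, taking $w'=w$ in (3) gives $\langle w,p\rangle\ge1$. So we may write $p=(1+a)c$ with $a\ge0$ and $c\in B_w$.

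If $W=C^+$, the pair is dominating exactly when $p-y\in C$ for all $y\in B_w$. Since $\langle w,p-y\rangle=a$, this means $p-y\in aB_w$, that is, $c-y\in a(B_w-c)$. The formula follows, and (F2) gives $\mu(C)\le d$.

Shrinking $W$ weakens (3) and reduces the range of the supremum. Hence $\mu(C,W)\le\mu(C)$. ∎

The lower bound in Section 4 comes from $\mu$ and the upper bound from $\mu^*$. The next statement makes them meet.

**Proposition 3.2.**

(a) $\mu=\mu^*$.

(b) For every nonempty compact convex $Q\subset\operatorname{int}C$ there is a dominating pair $(q,w)$ with $q\in Q$ and $\langle w,y\rangle\le\mu$ for all $y\in Q$.

(c) Every nonempty compact convex $Q\subset C$ contains a point $c$ with $y\preceq\mu c$ for all $y\in Q$.

**Proof.**

We first show that $\mu^*\le\mu$. Fix $p_0\in\operatorname{int}C$, $w_0\in W^\circ$ and $t>0$. Put

$$B'=\{w'\in W:\langle w',p_0\rangle=1\},\qquad Q'=B'+tw_0\subset W^\circ.$$

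For $w\in Q'$, let $T(w)$ be the set of those $p$ for which $(p,w)$ is dominating and $\langle w,p\rangle\le\mu$. The map $T$ has nonempty convex values and a closed graph. Since $Q'$ is a compact subset of $\operatorname{int}C^+$, all its values lie in one compact convex set $N\subset C$. Kakutani's theorem applies to the map

$$(p,w)\mapsto T(w)\times\operatorname*{argmax}_{w'\in Q'}\langle w',p\rangle$$

on $N\times Q'$. A fixed point is a dominating pair $(p,w)$ with $\langle w',p\rangle\le\langle w,p\rangle\le\mu$ for all $w'\in Q'$. As $\langle w_0,p\rangle\geq0$, this bound holds on $B'$ too. By (3),

$$\langle w',y\rangle\le\mu\langle w,y\rangle\qquad\forall y\in C,\ w'\in B'.$$

Let $t\to0$ along a sequence for which $w$ converges to some $\bar w\in B'$. Then $(p_0,\mu\bar w)$ is dominating and $\langle\mu\bar w,p_0\rangle=\mu$. Thus $\mu^*\le\mu$.

Now let $Q$ be as in (b). For $q\in Q$, let $T^*(q)$ be the set of those $w$ for which $(q,w)$ is dominating and $\langle w,q\rangle\le\mu^*$. Again the values are nonempty, convex and uniformly bounded, and the graph is closed. A fixed point of

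$$(q,w)\mapsto\operatorname*{argmax}_{y\in Q}\langle w,y\rangle\times T^*(q)$$

proves (b) with the constant $\mu^*$.

For $Q$ as in (c), apply this to $Q+te$, where $e\in\operatorname{int}C$. We get $q\in Q+te$ with $y\preceq\langle w,y\rangle q\le\mu^*q$ for all $y\in Q$. Letting $t\to0$ proves (c) with the constant $\mu^*$.

Finally, take $Q=B_w$ in (c), where $w\in W^\circ$. The pair $(\mu^*c,w)$ is dominating, and so $\mu\le\mu^*$. ∎

**Proposition 3.3.**

(a) If $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_\ell=C$ is a chain of faces, then $\mu(C)\ge\ell$. If $C$ has a $\nu$-barrier, then $\mu(C)\le\nu$.

(b) We have $\mu(C)=d$ for polyhedral cones, $\mu(C)=n$ for the positive semidefinite $n\times n$ matrices, and $\mu(C)=2$ for the Lorentz cones with $d\ge2$.

(c) If $d\ge3$ and $C$ is not a linear image of a Lorentz cone, then $\mu(C)>2$.

(d) If $C=\mathbb R^d_+$, $\kappa\ge1$ and $W=\{w\ge0:w_i\le\kappa w_j\ \forall i,j\}$, then

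$$\mu(C,W)=\frac{d\kappa}{d+\kappa-1}.$$

**Proof.**

(a) Write $\mu=\mu(C)$. The upper bound follows from (2) and $\mu=\mu^*$.

For the lower bound, fix $\theta\in(0,1)$ and choose $y_j\in G_j\setminus G_{j-1}$. As $G_{j-1}$ is a face, $\mu\sum_{i<j}y_i-\theta y_j\notin C$. The complement of $C$ is open. Choosing the vectors one after the other, each short enough, we can therefore arrange that

$$\mu\sum_{i\ne j}y_i-\theta y_j\notin C\qquad(j=1,\dots,\ell).$$

By Proposition 3.2(c), some convex combination $c=\sum t_iy_i$ satisfies $y_j\le\mu c$ for all $j$. If $\mu t_j\le1-\theta$, then

$$\mu\sum_{i\ne j}y_i-\theta y_j\ge\mu c-y_j\ge0,$$

a contradiction. Summing the inequalities $\mu t_j>1-\theta$ gives $\mu>\ell(1-\theta)$, and we let $\theta\to0$.

(b) These cones have chains of faces of lengths $d$, $n$ and $2$. The upper bounds come from Proposition 3.1, from the $n$-barrier $-\ln\det$, and from the $2$-barrier $-\ln(y_1^2-y_2^2-\dots-y_d^2)$.

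(c) If $\mu(C)\le2$, then all bases of $C$ are centrally symmetric, by (F2). J. Jerónimo-Castro and T. B. McAllister [16] proved that a cone all of whose bounded hyperplane sections are centrally symmetric is a cone over an ellipsoid.

(d) We compute $\mu^*$. Let $p>0$ and $\sum p_i=1$. For $w\in W$, condition (3) says that

$$w_i\ge\max_{w'\in W\setminus\{0\}}\frac{w'_i}{\langle w',p\rangle}=\frac{\kappa}{1+(\kappa-1)p_i}\qquad(i=1,\dots,d).$$

The numbers on the right lie in $[1,\kappa]$, so they form an element of $W$. The least value of $\langle w,p\rangle$ is therefore $\sum_i\kappa p_i/(1+(\kappa-1)p_i)$. This function of $p$ is concave and symmetric, and its maximum, at $p_i=1/d$, is the stated number. ∎

## 4. RECOVERY FROM THE DUAL MAP

In this section $\mu=\mu(C,W)$.

**Theorem 4.1.**

For every problem, every $\varepsilon$-response map $s$ and every $\eta\in\operatorname{int}C$, some point $\bar x$ recovered from $s$ is an

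$$\big(\varepsilon+(\mu-1)v(\bar x)+\eta\big)\text{-solution}.$$

Only responses to operators of rank at most one are needed.

**Proof.**

Let $H$ be the convex hull of the outcomes at all operators $q\otimes\lambda$ with $q\in C$ and $\lambda\in K^+$.

The set $H$ contains a pair $(y,u)$ with $u<0$. Otherwise, separation would give a nonzero $\lambda\in K^+$ with $\langle\lambda,u\rangle\ge0$ on $H$. Since $\langle\lambda,g(x_1)\rangle<0$, this contradicts Proposition 2.1(b) for large $t$. In particular,

$$P=\{y:(y,u)\in H\text{ for some }u\le0\} \tag{4}$$

is a nonempty bounded convex subset of $C$.

Put $\eta'=\eta/(3\mu)$ and apply Proposition 3.2(b) to $Q=\operatorname{cl}P+\eta'$. We get a dominating pair $(q,w)$ with $q\in Q$ and $\langle w,y\rangle\le\mu$ on $P$. By (F1) there is a $\lambda\in K^+$ with

$$\langle w,y\rangle-\langle\lambda,u\rangle\le\mu\qquad\forall(y,u)\in H.$$

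Let $R=q\otimes\lambda$. The outcome $(y,u)$ at $R$ belongs to $H$, so

$$\Psi(s(R),R)=y-\langle\lambda,u\rangle q\preceq\big(\langle w,y\rangle-\langle\lambda,u\rangle\big)q\le\mu q.$$

By Proposition 2.1(a), no $x\in F$ satisfies $v(x)>\mu q+\varepsilon$.

Since $q-\eta'\in\operatorname{cl}P$, there is a $\bar y\in P$ with $\bar y>q-2\eta'$. Take a recovered point $\bar x$ with $v(\bar x)\ge\bar y$. Then $\mu v(\bar x)+\eta>\mu q$. Hence no $x\in F$ satisfies $v(x)\ge\mu v(\bar x)+\varepsilon+\eta$. This inequality is the same as

$$f(x)\le f(\bar x)-\big(\varepsilon+(\mu-1)v(\bar x)+\eta\big),$$

which completes the proof. ∎

We turn to the lower bound. The responses in it minimize one fixed, continuous and strictly increasing function of the Lagrangian value, and ties may be broken in any way.

**Theorem 4.2.**

Let $1\le\alpha<\mu$ and $\eta\in C$. There are a problem with $Z=\mathbb R$, affine $f$ and $g$, and $b=0$, and weights $w_1,\dots,w_N\in W^\circ$, with the following property. Suppose that, for each $R$, the point $s(R)$ minimizes

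$$x\mapsto\min_j\langle w_j,\Phi(x,R)\rangle$$

on $\Delta$. Then $s$ is an exact proper response map, and no point $\bar x$ in the closed convex hull of its values is a weak $\big((\alpha-1)v(\bar x)+\eta\big)$-solution.

**Proof.**

Choose $w\in W^\circ$ such that

$$\mu_w=\min\{\langle w,p\rangle:(p,w)\text{ is dominating}\}>\alpha.$$

Choose $\gamma\in(\alpha,\mu_w)$, and then $M>\gamma$ so large that

$$\gamma\,\frac{M-1}{M-\gamma}<\mu_w. \tag{5}$$

Scaling $w$ does not change $\mu_w$, so we may assume that $\langle w,\eta\rangle<\gamma-\alpha$. Define

$$\Delta=\Big\{(y,z)\in C\times C:\frac{\langle w,y\rangle}{M}+\frac{\langle w,z\rangle}{\gamma}\le1\Big\},$$

$$f(y,z)=-y-z,\qquad g(y,z)=\langle w,y\rangle+\frac{\langle w,z\rangle}{\gamma}-1.$$

The origin satisfies the Slater condition. One may think of two technologies producing the same goods, the second being $\gamma$ times cheaper. We shall see that no response uses the second one.

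The set $\Delta$ is the convex hull of

$$\Delta_0=\{(y,z)\in\Delta:z=0\}\quad\text{and}\quad\Delta_1=\{0\}\times\gamma B_w.$$

We identify $L^+(\mathbb R,Y)$ with $C$. Let $W_1$ consist of those $w'\in W^\circ$ whose maximum on $B_w$ is $1$, and note that $w\in W_1$. For $w'\in W_1$, the maximum of $\langle w',\Psi(\cdot,R)\rangle$ on $\Delta_1$ is $\gamma$, because $g$ vanishes there. Its maximum on $\Delta_0$ is attained at the origin or on $MB_w\times\{0\}$, and equals

$$\psi(w',R)=\max\{\langle w',R\rangle,\ M-(M-1)\langle w',R\rangle\}.$$

We claim that for each $R\in C$ some $w'\in W_1$ satisfies $\psi(w',R)>\gamma$. Otherwise we would have

$$\langle w,R\rangle\le\gamma\qquad\text{and}\qquad\langle w',R\rangle\ge\frac{M-\gamma}{M-1}\quad\forall w'\in W_1.$$

Put $p=\frac{M-1}{M-\gamma}R$. The second relation gives $\langle w',y\rangle\le\langle w',p\rangle$ for all $y\in B_w$ and $w'\in W^\circ$, and by density for all $w'\in W$. So $(p,w)$ is dominating. The first relation and (5) give $\langle w,p\rangle<\mu_w$, a contradiction.

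The weight $w_1=w$ serves every $R$ with $\langle w,R\rangle>\gamma$. The other $R\in C$ form a compact set, and $\psi$ is continuous. Hence there are $w_1,\dots,w_N\in W_1$ with

$$\max_j\psi(w_j,R)>\gamma\qquad\forall R\in C.$$

Let $s$ be as in the statement. Since $\Phi=-\Psi$, for some $j$ the point $s(R)$ maximizes $\langle w_j,\Psi(\cdot,R)\rangle$ on $\Delta$, with a value greater than $\gamma$. Thus $s$ is exact and proper. This affine function is at most $\gamma$ on $\Delta_1$, so $s(R)\in\Delta_0$. The closed convex hull of the responses therefore lies in $\Delta_0$.

Let $\bar x=(y,0)\in\Delta_0$ be feasible. Then $\langle w,y\rangle\le1$, and so $\langle w,\alpha y+\eta\rangle<\gamma$. Choose $z>\alpha y+\eta$ with $\langle w,z\rangle\le\gamma$. The point $(0,z)$ is feasible, and

$$f(0,z)<f(\bar x)-\big((\alpha-1)v(\bar x)+\eta\big).\qquad∎$$

The obstruction is not specific to convex combinations. The same map $s$, with the same weights, is an exact proper response map for the problem restricted to $\Delta_0$. A procedure that learns about $\Delta$ only through responses cannot tell the two problems apart. If it always returns a feasible point, it must return a point of $\Delta_0$, and the last paragraph of the proof applies to that point.

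We collect the results in one statement.

**Theorem 4.3.**

For given $C$ and $W$, and for $\alpha\ge1$, the following are equivalent.

(a) The conclusion of Theorem 4.1 holds with $\alpha$ in place of $\mu$, for all constraint spaces, problems and response maps.

(b) It holds for problems with affine data and one scalar constraint, and exact proper response maps.

(c) Every nonempty compact convex $Q\subset C$ contains a point $c$ with $y\preceq\alpha c$ for all $y\in Q$.

(d) $\alpha\ge\mu(C,W)$.

**Proof.**

An $\varepsilon$-solution remains one when $\varepsilon$ is increased, so (d) implies (a) by Theorem 4.1. Clearly (a) implies (b), and (b) implies (d) by Theorem 4.2. Proposition 3.2(c) shows that (d) implies (c). The choice $Q=B_w$, $w\in W^\circ$, gives the converse. ∎

## 5. NUMBER OF EVALUATIONS

The proof of Theorem 4.1 refers to infinitely many outcomes. We now give finite procedures. Suppose that $e\in\operatorname{int}C$, $k\in\operatorname{int}K$ and $\rho\in(0,1]$ satisfy

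$$\varepsilon\le e,\qquad v\le e\ \text{ and }\ -k\le g\le k\ \text{ on }\Delta,\qquad g(x_1)\le-\rho k. \tag{6}$$

A procedure knows the cones and $e,k,\rho$, but not $x_1$. An *evaluation* at $R$ returns $s(R)$ and its outcome, without the weight in (1). We count evaluations only. The constants in $O(\cdot)$ are absolute.

The following is a standard property of the centre of gravity method, cf. [10].

**Proposition 5.1.**

Let $\Lambda$ be a compact convex set of dimension at most $m$, and let $0<\theta\le1/2$. Suppose that a request at $\lambda\in\Lambda$ yields an affine function $\varphi$ with $\varphi(\lambda)\ge0$ and with oscillation at most $V$ on $\Lambda$. Then $O(m\ln(1/\theta))$ requests suffice to obtain functions of which some convex combination is at least $-\theta V$ on $\Lambda$.

**Proof.**

Start from $\Lambda_1=\Lambda$ and request $\varphi_j$ at the centroid $\lambda_j$ of $\Lambda_j$. If $\varphi_j$ is constant on $\Lambda$, we are done. Otherwise put

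$$\Lambda_{j+1}=\{\lambda\in\Lambda_j:\varphi_j(\lambda)\le\varphi_j(\lambda_j)\}.$$

Stop after $N$ steps, where $(2/3)^N<\theta^m$.

Let $\lambda\in\Lambda$. By (F4), applied in the affine hull of $\Lambda$, the set $(1-\theta)\lambda+\theta\Lambda$ is not contained in $\Lambda_{N+1}$. So some $\varphi_j$ is positive at a point of this set, and then $\varphi_j(\lambda)\ge-\theta V$. Thus $\max_j\varphi_j\ge-\theta V$ on $\Lambda$, and the minimax theorem gives the convex combination. ∎

**Theorem 5.1.**

Let $s$ be an $\varepsilon$-response map, assume (6), and let $\delta,\tau\in(0,1]$. One can find a recovered point $\bar x$ that is an $\big(\varepsilon+(\alpha-1)v(\bar x)+\alpha\tau e\big)$-solution

(a) for $\alpha=(1+\delta)\mu(C,W)$, with

$$O\Big(m\Big(1+\frac2{\delta\tau}\Big)^d\ln\frac2{\rho\delta}\Big)$$

evaluations;

(b) for $\alpha=(1+\delta)\nu$, if $W=C^+$ and $C$ has a $\nu$-barrier, with

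$$O\Big(\frac{m\nu}{\delta^2}\,\ln\frac2\tau\,\ln\frac2{\rho\delta}\Big)$$

evaluations.

**Proof.**

Let $\omega=\mu(C,W)$ in case (a) and $\omega=\nu$ in case (b), so that $\alpha=(1+\delta)\omega$. Now $H$ denotes the convex hull of the outcomes obtained so far, and $P$ is defined by (4). Both sets are compact.

*The start.* For $\lambda\in\Lambda_0=\{\lambda\in K^+:\langle\lambda,k\rangle=1\}$, let $(y,u)$ be the outcome at $(4/\rho)e\otimes\lambda$. By Proposition 2.1(b), the function $\lambda'\mapsto-\langle\lambda',u\rangle-\rho/2$ is nonnegative at $\lambda$. Its oscillation on $\Lambda_0$ is at most $2$. Proposition 5.1 with $\theta=\rho/8$ gives a pair $(y_0,u_0)\in H$ with $u_0\le-(\rho/4)k$.

*A round.* Each round begins with a dominating pair $(q,w)$ such that $q\in P+\tau e$. Its choice is specified below. Put

$$\Lambda=\{\lambda\in K^+:\langle\lambda,k\rangle\le4\alpha/\rho\}.$$

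For $\lambda\in\Lambda$, take the outcome $(y,u)$ at $R=q\otimes\lambda$ and put

$$\varphi(\lambda')=\langle w,y+\tau e\rangle-\langle\lambda',u\rangle-\alpha.$$

The oscillation of $\varphi$ on $\Lambda$ is at most $V=8\alpha/\rho$. We run the method of Proposition 5.1 with $\theta=\rho\delta/32$, so that $\theta V\le\delta\omega/2$.

Suppose that $\varphi(\lambda)<0$ at some request. Since the pair is dominating, $\Psi(s(R),R)+\tau e\preceq\alpha q$. Take a recovered point $\bar x$ with $v(\bar x)\ge q-\tau e$. Then

$$\alpha v(\bar x)+\alpha\tau e+\varepsilon>\alpha q-\tau e+\varepsilon.$$

By Proposition 2.1(a), $\bar x$ has the required property, and we stop.

Otherwise the round is completed, and for each $\lambda\in\Lambda$ we have

$$\max_{(y,u)\in H}\big(\langle w,y+\tau e\rangle-\langle\lambda,u\rangle\big)\ge(1+\delta/2)\omega.$$

This also holds for $\lambda\in K^+\setminus\Lambda$, because then $-\langle\lambda,u_0\rangle\ge\alpha$. By (F1), the enlarged set $P+\tau e$ contains a point $y'$ with

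$$\langle w,y'\rangle\ge(1+\delta/2)\omega. \tag{7}$$

The start and each round take $O(m\ln(2/(\rho\delta)))$ evaluations. It remains to count the completed rounds.

*Case (a).* At the beginning of each round, choose $(q,w)$ by Proposition 3.2(b) for $Q=P+\tau e$. Then $w$ is at most $\omega$ at all the points $y'$ of earlier rounds. Also $\langle w,e\rangle\le\omega/\tau$, since $\tau e\le q$.

Use the norm whose unit ball is the order interval $[-e,e]$. By (7), the points $y'$ of different rounds are at distance at least $\delta\tau/2$ from each other. They lie in $[0,e]+\tau e$, a ball of radius $1/2$. Comparing volumes, we see that there are at most $(1+2/(\delta\tau))^d$ of them.

*Case (b).* Start with $q=y_0+\tau e$ and always take $w=-\beta'(q)$. The pair is dominating by (2). After a completed round, replace $q$ by

$$q'=\frac{q+ty'}{1+t}\in P+\tau e,\qquad t=\frac{\delta}{6\langle w,y'\rangle}.$$

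We have $\|ty'\|_q\le\delta/6$ by (F3), and $\nu t\le(\delta/6)(1-\delta/3)$ by (7). Therefore

$$\beta(q')=\beta(q+ty')+\nu\ln(1+t)\le\beta(q)-\frac\delta6+\frac{\delta^2}{36}+\nu t\le\beta(q)-\frac{\delta^2}{36}.$$

Since $\tau e\le q\le2e$ throughout, $\beta(q)$ stays in an interval of length $\nu\ln(2/\tau)$. So at most $36\nu\delta^{-2}\ln(2/\tau)$ rounds are completed. ∎

Every cone $C$ considered here has a $d$-barrier, see R. Hildebrand [17]. By Proposition 3.3, we may thus take $\nu=\mu(C)$ in (b) for all polyhedral, semidefinite and Lorentz cones. For Lorentz cones, the bound on the number of evaluations does not depend on $d$.

## 6. ABSOLUTE ERRORS

So far the loss was measured against the gain of the recovered point. Here we measure it against the range of the objectives. Let $C=\mathbb R^d_+$, $W=C^+$ and $\mathbf 1=(1,\dots,1)$. A problem is *normalized* if $0\le f\le\mathbf 1$ on $\Delta$ and $b=\mathbf 1$.

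**Theorem 6.1.**

(a) For every normalized problem, every $\varepsilon$-response map and every $\eta>0$ in $\mathbb R^d$, some recovered point is an $(\varepsilon+\frac12\mathbf 1+\eta)$-solution.

(b) Let $d=n^2+n+1$, where $n$ is a prime power. There are a normalized linear program with $m=d$ and an exact proper response map such that no recovered point is a weak $t\mathbf 1$-solution for any $0\le t<\frac12-\frac1{n+1}$.

**Proof.**

(a) Let $H$ be the convex hull of all outcomes, and define $P$ by (4). As in Theorem 4.1, (F1) applies to $H$. Put $c_i=\sup_{y\in P}y_i$, and choose $\lambda_i\in K^+$ with $y_i-\langle\lambda_i,u\rangle\le c_i$ on $H$. The operator $R$ with rows $\lambda_i$ satisfies $\Psi(s(R),R)\le c$. So no feasible $x$ has $v(x)>c+\varepsilon$.

If $c\le\frac12\mathbf 1$, it follows that every recovered point has the required property. Otherwise some recovered point has $v_i>\frac12$ for some $i$. This coordinate cannot be improved by $\frac12$, because $v\le\mathbf 1$.

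(b) Put $r=n+1$ and $t_0=\frac12-\frac1r$. Let $A$ be the incidence matrix of a projective plane of order $n$, with columns $a_1,\dots,a_d$. Every row and every column contains $r$ ones, and $\langle a_j,a_l\rangle=1$ for $j\ne l$. Write $|\xi|=\sum_j\xi_j$, take $K=\mathbb R^d_+$, and define

$$\Delta=\Big\{(\xi,\zeta)\in\mathbb R^d_+\times\mathbb R^d_+:|\xi|+|\zeta|=1,\ \zeta\le\frac{|\zeta|}r\mathbf 1\Big\},$$

$$v(\xi,\zeta)=\frac12A(\xi+\zeta)+t_0|\zeta|\mathbf 1,\qquad g(\xi,\zeta)=\xi-\frac{|\xi|}r\mathbf 1.$$

With $f=\mathbf 1-v$ the problem is normalized, and $(\mathbf 1/d,0)$ satisfies the Slater condition. The set $\Delta$ is the convex hull of its faces $\Delta_0=\{\zeta=0\}$ and $\Delta_1=\{\xi=0\}$.

Let $x^j\in\Delta_0$ be the point whose $\xi$ is the $j$-th unit vector. For each $i$, the vector $\sum_jA_{ij}g(x^j)$ is the $i$-th row of $A$ minus $\mathbf 1$, so it is nonpositive. Hence, for a positive operator $R$ with rows $\lambda_i$,

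$$\sum_j\langle a_j,Rg(x^j)\rangle=\sum_i\Big\langle\lambda_i,\sum_jA_{ij}g(x^j)\Big\rangle\le0.$$

Consequently, for some $j$,

$$\langle a_j,\Psi(x^j,R)\rangle\ge\langle a_j,v(x^j)\rangle=r/2.$$

On $\Delta_1$ we have $g=0$ and $\zeta_j\le1/r$, so there

$$\langle a_j,\Psi\rangle=\frac12\big(1+(r-1)\zeta_j\big)+rt_0<r/2.$$

By compactness, $x^j$ remains strictly better than every point of $\Delta_1$ for some strictly positive weight $w$ close to $a_j$. Let $s(R)$ maximize $\langle w,\Psi(\cdot,R)\rangle$ on $\Delta$. Then $s$ is exact and proper, and its values lie in $\Delta_0$.

Finally, if $(\xi,0)$ is feasible, then so is $(0,\xi)$, and $f(0,\xi)=f(\xi,0)-t_0\mathbf 1$. ∎

## 7. CONCLUSION

For convex problems on compact sets under the Slater condition, one element from each value of the dual map yields a feasible point that is approximately efficient, but in general no more than that. The error $\varepsilon$ of the Lagrangian subproblems passes to the recovered point without growth. The freedom to choose among minimal elements causes a separate loss, which remains when $\varepsilon=0$. In relative terms its worst case is exactly the factor $\mu(C,W)$. This factor is $1$ when the weight is prescribed. When the weight is unrestricted, it is determined by the asymmetry of the bases of the ordering cone.
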